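# Steepest Descent Finds Maximally Robust Non-linear Classifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

For linear models, steepest descent converges to the most robust linear classifier, and the norm of the optimizer determines the attack that this classifier resists. We prove the corresponding statement for a non-linear network, with optimality among *all* classifiers. The network is a linear layer followed by layers of median-of-three pooling. It is initialized with Gaussian weights and trained on clean data with the exponential or logistic loss. For every attack norm there is a steepest descent flow that, on any dataset, drives the robust radius to its largest possible value, half the distance between the classes. The guarantee holds with high probability for networks of polynomial size. On unit-norm inputs, ordinary gradient flow attains maximal $\ell_2$ robustness. We assume neither linear separability nor convergence of the trajectory. The proof shows that, throughout training, each neuron receives gradient from at most two training points.

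## 1 Introduction

Small perturbations of the input can change the predictions of an accurate neural network [1]. The usual defense is adversarial training [2], which needs a perturbation size and an inner optimization at every step. Faghri et al. [3] showed that linear models need neither. Building on [4], they proved that steepest descent on separable data converges to a maximally robust linear classifier, where the attack norm is dual to the norm of the optimizer. They left the extension to non-linear models open.

Much of the later evidence has been negative. Gradient flow on two-layer ReLU networks converges to non-robust solutions on simple data, although robust solutions exist [5–7]. There are positive results for polynomial activations on orthonormal clusters [8, 9]. The general theory of homogeneous networks shows that limit directions are stationary points of a margin problem [10, 11], but such points need not be optimal even locally [12]. Can standard training make a non-linear network maximally robust on arbitrary data, and can the optimizer still select the attack norm?

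We answer both questions affirmatively. Our network takes the recursive median of $3^H$ affine functions, and $H=0$ gives the linear model. Steepest descent on a linear model attains the margin of the whole dataset. We show that, for logarithmic $H$, it attains the linear margin of the *hardest pair* of training points (Theorem 3.1). For a suitable norm on the neurons, this is exactly the best robust radius of any classifier (Corollary 1). The result covers $\ell_1$, $\ell_2$, $\ell_\infty$, the Fourier-$\ell_\infty$ attack of [3], and every other norm. We also bound the robust test error (Corollary 2) and treat explicit regularization (Corollary 3).

To our knowledge, this is the first proof that standard training of a finite non-linear network attains maximal robustness on arbitrary data.

## 2 Maximal Robustness Beyond Linear Models

Let $\{(x_i,y_i)\}_{i=1}^n\subset\mathbb R^d\times\{-1,+1\}$ be a dataset in which both labels occur. The inputs are distinct and scaled so that $\|x_i\|_2\le1$. Fix $\Delta\in(0,1]$ with $\|x_i-x_j\|_2\ge\Delta$ for all $i\ne j$. Write
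$$\tilde x_i=(x_i,1),\qquad v_i=y_i\tilde x_i .$$
The attack norm $\|\cdot\|$ is any norm on $\mathbb R^d$, and $\|\cdot\|_*$ is its dual. The letters $C,c$ denote positive absolute constants.

### 2.1 Maximally Robust Classifier

**Definition 2.1 (Maximal Robustness).** The *robust radius* of $f:\mathbb R^d\to\mathbb R$ is
$$\varepsilon(f)=\sup\{\varepsilon\ge0\mid y_if(x_i+\delta)>0,\ \forall i,\ \|\delta\|<\varepsilon\}.$$
We call $f$ *maximally robust* if $\varepsilon(f)$ equals
$$\varepsilon^*=\tfrac12\min_{y_i\ne y_j}\|x_i-x_j\|.$$

No function has a larger radius, because larger balls around the two classes intersect. The nearest neighbor rule attains $\varepsilon^*$. This is therefore the definition used in [3], with the family of competitors enlarged to all functions.

### 2.2 Median Networks: Maximal Robustness is a Two-Point Margin

**Definition 2.2 (Median Network).** Take a complete ternary tree of height $H$, with $m=3^H$ leaves. Each leaf $\nu$ is a neuron with parameters $\theta_\nu=(w_\nu,b_\nu)$ and output $w_\nu^\top x+b_\nu$. Each internal node outputs the median of its three children. The output of the root is $f_\theta(x)$.

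This network is piecewise linear and positively homogeneous in $\theta$. Each median can be computed by a fixed ReLU subnetwork. A median of $L$-Lipschitz functions is $L$-Lipschitz, so
$$\varepsilon(f_\theta)\ \ge\ \frac{\min_iy_if_\theta(x_i)}{\max_\nu\|w_\nu\|_*}.\tag{1}$$
Since the median is odd, $y_if_\theta(x_i)$ is the recursive median of the numbers $\langle\theta_\nu,v_i\rangle$.

**Definition 2.3 (Two-Point Margin).** Let $N$ be a norm on $\mathbb R^{d+1}$, with dual $N^\circ$. The two-point margin is
$$\gamma=\min_{i,j}\ \max_{N(u)\le1}\ \min\{\langle u,v_i\rangle,\langle u,v_j\rangle\}.$$

Any two of the $v_i$ are linearly independent, so $\gamma>0$ whether or not the dataset is linearly separable.

**Lemma 2.1 (A Neuron Norm for Every Attack).** *Let $R\ge\max_i\|x_i\|$ and*
$$N_R(w,b)=\max\Big\{\|w\|_*,\ \tfrac12\big(\|w\|_*+|b|/R\big)\Big\}.$$
*Then $N_R^\circ(\tilde x_i)=2R$ for all $i$, and $\gamma=\varepsilon^*$.*

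*Proof.* The unit ball is given by $\|w\|_*\le1$ and $|b|\le R(2-\|w\|_*)$. Hence
$$N_R^\circ(g,\beta)=\max\{\|g\|+R|\beta|,\ 2R|\beta|\},$$
which gives the first claim. For equal labels, a constant neuron has margin $2R\ge\varepsilon^*$. For $y_i=1$ and $y_j=-1$, choose $\|w\|_*=1$ with $w^\top(x_i-x_j)=\|x_i-x_j\|$, and set $b=-w^\top(x_i+x_j)/2$. This neuron has norm one and margin $\|x_i-x_j\|/2$. No neuron with $\|w\|_*\le1$ does better. ∎

**Lemma 2.2 (Median Networks Realize the Two-Point Margin).** *If $H\ge26\log n$, some $\theta$ satisfies $\max_\nu N(\theta_\nu)\le1$ and $\min_iy_if_\theta(x_i)\ge\gamma$.*

*Proof.* For each $i$ independently, grow a subtree from the root by keeping two random children of each node reached. It contains a given leaf with probability $(2/3)^H$. The expected number of leaves that lie in three subtrees is at most
$$n^3\,3^H(2/3)^{3H}=n^3(8/9)^H<1 .$$
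Fix an outcome with no such leaf. Give each leaf a neuron of norm at most one with margin at least $\gamma$ on the points whose subtrees contain it. The claim follows because a median of three numbers is at least the minimum of any two of them. ∎

The next section shows that training finds such a network without being given the subtrees.

## 3 Implicit Robustness of Optimizers in Median Networks

We minimize $\mathcal L(\theta)=\sum_i\zeta(y_if_\theta(x_i))$, where $\zeta(z)=e^{-z}$ or $\zeta(z)=\log(1+e^{-z})$. The architecture and the loss do not depend on the attack norm.

### 3.1 Steepest Descent from Gaussian Initialization

**Definition 3.1 (Steepest Descent Flow).** For $1\le q<\infty$, let
$$\mathcal N(\theta)=\Big(\sum_\nu N(\theta_\nu)^q\Big)^{1/q},$$
with dual norm $\mathcal N^\circ$. A locally absolutely continuous curve $\theta(t)$, $t\ge0$, is a *steepest descent flow* if, for almost every $t$, there is $G\in-\partial\mathcal L(\theta(t))$ with
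$$\mathcal N(\dot\theta)=\mathcal N^\circ(G),\qquad\langle G,\dot\theta\rangle=\mathcal N^\circ(G)^2 .\tag{2}$$
Here $\partial$ is the Clarke subdifferential.

This is the standard definition for non-smooth networks [11]. A flow exists from every starting point (Appendix A.4).

**Theorem 3.1 (Implicit Bias towards the Two-Point Margin).** *Suppose that $N^\circ(\tilde x_i)$ has the same value $A$ for all $i$. Let $\eta\in(0,1/2)$ and*
$$H\ge C\log\frac{n\,q\,A}{\Delta\,\eta\,\gamma},\qquad s\ge(3/2)^H .$$
*Initialize all parameters independently as centered Gaussians with standard deviation $s$. With probability at least $1-\eta$, every steepest descent flow from this point satisfies $\mathcal L(\theta(t))\to0$ and*
$$\liminf_{t\to\infty}\ \frac{\min_iy_if_{\theta(t)}(x_i)}{\max_\nu N(\theta_\nu(t))}\ \ge\ \gamma .$$

The required number of neurons is polynomial in $n$, $q$, $A/\gamma$, $1/\Delta$ and $1/\eta$. The scale $(3/2)^H$ compensates for pooling, since each median layer multiplies the density of the output at zero by $3/2$.

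**Corollary 1 (Steepest Descent is Maximally Robust).** *With $H$ and $s$ as in Theorem 3.1, each of the following holds with probability at least $1-\eta$.*

1. ***Any attack norm.*** *Steepest descent with $N=N_R$ and any $q\in[1,\infty)$ satisfies $\varepsilon(f_{\theta(t)})\to\varepsilon^*$.*
2. ***Gradient flow.*** *If $\|x_i\|_2=1$ for all $i$, ordinary gradient flow satisfies $\varepsilon(f_{\theta(t)})\to\varepsilon^*$ for the $\ell_2$ attack.*
3. ***Coordinate descent.*** *Implement the bias by a constant input coordinate $R\ge1$. Then ordinary coordinate descent flow satisfies $\liminf\varepsilon(f_{\theta(t)})\ge\frac R{R+1}\varepsilon^*$ for the $\ell_\infty$ attack.*

*Proof.* In each case $\|w\|_*\le N(w,b)$. By (1) and Theorem 3.1, it suffices to check that the dual norms are equal and to bound $\gamma$. Lemma 2.1 does this for the first claim.

In the second case, $N$ is Euclidean, $q=2$ and $A=\sqrt2$. A constant neuron has margin $1\ge\varepsilon^*$ on equal labels. The neuron $\pm\big((x_i-x_j)/\|x_i-x_j\|_2,\,0\big)$ has margin $\|x_i-x_j\|_2/2$ on opposite labels.

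In the third case, $N(w,b)=\|w\|_1+|b|/R$, $q=1$ and $A=R$. A constant neuron has margin $R\ge\varepsilon^*$. The separating neuron in the proof of Lemma 2.1 has $|b|\le1$, so its norm is at most $1+1/R$. ∎

**Remark.** The steps for $N_R$ are explicit. Let $(g,\beta)$ be the negative gradient for one neuron. If $\|g\|<R|\beta|$, only its bias moves. Otherwise its weights move along a linear steepest direction. This is $\operatorname{sign}(g)$ for the $\ell_1$ attack, the largest coordinate of $g$ for the $\ell_\infty$ attack, and the largest frequency component of $g$ for the Fourier-$\ell_\infty$ attack.

**Corollary 2 (Robust Test Error).** *Consider a distribution on the Euclidean unit ball whose class supports are at distance $2\varepsilon_0>0$, and let $\varepsilon<\varepsilon_0$. Partition its support into $M$ cells of diameter at most $(\varepsilon_0-\varepsilon)/2$. Train as in Corollary 1(1) on $n$ independent samples, with duplicates removed. If both labels occur in the sample with probability at least $1-\eta$, then*
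$$\mathbb E\ \limsup_{t\to\infty}\ \Pr_{(x,y)}\big[\exists\,\|\delta\|\le\varepsilon:\ yf_{\theta(t)}(x+\delta)\le0\big]\ \le\ 2\eta+M/n .$$

*Proof.* With probability at least $1-2\eta$, the robust radius eventually exceeds $(\varepsilon_0+\varepsilon)/2$. Every cell that contains a sample is then classified robustly. The expected mass of the other cells is $\sum_kp_k(1-p_k)^n\le M/n$, where $p_k$ is the mass of cell $k$. ∎

### 3.2 Each Neuron is Trained by at Most Two Points

We prove Theorem 3.1 from three lemmas, whose proofs are in Appendix A.

Write $H=D+h$, where $D=\lceil C\log(n/\eta)\rceil$ and the constant in Theorem 3.1 is taken much larger. Call the $3^D$ subtrees of height $h$ *blocks*, and identify each block with its root. Set
$$\omega=s\cdot1.45^{-h}.$$

For a node $a$, let $V_a^i$ be the recursive median of $\langle\theta_\nu,v_i\rangle$ over the leaves below $a$. We call it the *$i$-value* of $a$. Let $Z_\nu^i=\langle\theta_\nu(0),v_i\rangle$. For each $i$, these numbers are almost surely distinct.

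The following notions are defined by the $i$-values **at initialization** and never change.

- $T_i^+(a)$ is the set of leaves reached from $a$ by always passing to one of the two largest children. $T_i^-(a)$ is defined in the same way with the two smallest children.
- A node of depth at most $D$ is *used* by $i$ if it is reached from the root by always passing to one of the two largest children.
- A *rival* of $i$ is the smallest child of a used node of depth less than $D$.
- A block is *watched* by $i$ if it is used by $i$, or if it is reached from a rival of $i$ by always passing to one of the two smallest children.

At every $\theta$,
$$\min_{\nu\in T_i^+(a)}V_\nu^i\ \le\ V_a^i\ \le\ \max_{\nu\in T_i^-(a)}V_\nu^i,\tag{3}$$
and both inequalities are equalities at initialization.

**Lemma 3.2 (Initialization).** *With probability at least $1-\eta$:*

- **(E1)** *$|V_B^i(0)|\le\omega$ for every block $B$ and every $i$.*
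- **(E2)** *No block watched by a point $i$ is used by two points other than $i$.*
- **(E3)** *For every block $B$, all $i\ne j$ and all $\nu\in T_i^+(B)$, we have $\max\{|Z_\nu^i|,|Z_\nu^j|\}>10\omega$.*

By (E2), each block is used by at most two points. The difficulty is that training on one point can raise a rival of another, which could then overtake a used node. The next lemma rules this out for all time, although the weights grow without bound.

Define
$$\mu_i(\theta)=\min\{V_B^i\mid B\text{ is a block used by }i\}.$$
Let $\Omega$ be the set of $\theta$ such that, for each $i$ and each rival $c$ of $i$ with parent $a$,
$$V_c^i<\min\{V_B^i\mid B\text{ is a block below }a\text{ used by }i\}.\tag{4}$$
This set is open and contains $\theta(0)$. Induction up the tree gives $y_if_\theta(x_i)=\mu_i(\theta)$ on $\Omega$.

**Lemma 3.3 (Invariance).** *Under (E1)–(E3), every steepest descent flow stays in $\Omega$.*

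**Lemma 3.4 (Limit).** *Under (E2), a flow that stays in $\Omega$ satisfies both conclusions of Theorem 3.1.*

Theorem 3.1 follows by applying Lemmas 3.2, 3.3 and 3.4 in turn. ∎

## 4 Explicit Regularization

The regularization result of [3] also extends to median networks. Because it concerns global minimizers, it requires only Lemma 2.2.

**Corollary 3 (Maximal Robustness under Vanishing Regularization).** *Let $H\ge26\log n$, and let $\theta_\lambda$ minimize $\mathcal L(\theta)+\lambda\max_\nu N_R(\theta_\nu)$. Then $\varepsilon(f_{\theta_\lambda})\to\varepsilon^*$ as $\lambda\to0$.*

*Proof.* We use the comparison argument of [13, 14]. Let $r_\lambda$ be the largest neuron norm of $\theta_\lambda$. Scaling the network of Lemma 2.2 shows that the optimal value tends to zero, so $r_\lambda\to\infty$. Comparing with that network at scale $r_\lambda$ gives $\mathcal L(\theta_\lambda)\le n\zeta(\varepsilon^*r_\lambda)$. The minimum margin is therefore at least $\varepsilon^*r_\lambda-\log n-o(1)$, and (1) applies. ∎

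## 5 Examples

**The architecture matters.** Take $n\le d/3$ orthonormal points with balanced labels, and the $\ell_2$ attack. The class means are at distance $2/\sqrt n$, so no linear classifier has radius above $1/\sqrt n$. For these points scaled by $\sqrt d$, gradient flow on a two-layer ReLU network of any width has limiting radius $O(1/\sqrt n)$ relative to the input norm, whenever it fits the data [5]. Gradient flow on a median network attains the optimum $1/\sqrt2$.

**The optimizer matters.** Take the points $\pm x$ with opposite labels, where $x$ has one coordinate equal to $2^{-1/2}$ and the others equal to $(2(d-1))^{-1/2}$. Gradient flow changes each $w_\nu$ only along $x$. By Corollary 1(2), each limit direction therefore has the sign of $x^\top z$ at inputs $z$ with $|x^\top z|\le1$. Its $\ell_\infty$ radius is at most $1/\|x\|_1\le\sqrt{2/d}$. With the optimizer of Corollary 1(1), the same architecture attains $\ell_\infty$ radius $1/\sqrt2$.

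**Random initialization matters.** If all neurons start equal, symmetry gives a flow on which they stay equal, so the network remains linear. Stationarity of limit directions alone therefore cannot yield Theorem 3.1.

## 6 Related work

**Implicit bias of optimization methods.** Gunasekar et al. [4] characterized steepest descent for linear models. Lyu and Li [10] proved stationarity of limit directions for gradient flow on homogeneous networks. Tsilivis et al. [11] extended this to steepest descent, and Gronich and Vardi [15] treated Adam and Muon on smooth networks. The alignment argument in Lemma 3.4 follows [10, 11]. It yields maximal robustness here because of Lemmas 3.2 and 3.3. Chizat and Bach [16] obtain global optimality of a different margin, at infinite width and under convergence assumptions.

**Implicit bias and robustness.** Our starting point is the linear theory of Faghri et al. [3]. The negative results [5–7] concern two-layer ReLU networks. The closest positive results are those of Min and Vidal [8, 9], who study polynomial ReLU activations on orthonormal Gaussian clusters under $\ell_2$ attacks. Our guarantee covers arbitrary finite datasets and arbitrary norms.

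**Lipschitz classifiers.** It is well known that robust classifiers exist on separated data [17, 18]. Universality of norm-constrained networks has been shown for GroupSort [19] and, more recently, for spectrally constrained ReLU networks [20, 21]. These are statements about representation, whereas ours concerns the training trajectory. Nearest neighbor rules also arise from certain kernel limits at infinite width and depth [22].

**Recursive majority.** The recursive median is the remedian of Rousseeuw and Bassett [23]. The principle that a majority operation reduces interpolation to pairs of points is due to Baker and Pixley [24], and Lemma 2.2 is a quantitative instance of it. Lemma 3.2 draws on amplification by formulas [25] and on the noise sensitivity of recursive majority [26]. We prove the estimates that we need.

## 7 Conclusion

The correspondence between the norm of the optimizer and the norm of the attack extends beyond linear models. In a median network of polynomial size, training on clean data attains the best robust radius that any classifier can have.

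**Limitations.** The analysis is in continuous time, and the exponent in the size bound is large. The pooling layers have no trainable weights, so the result does not apply to fully connected ReLU networks. We exclude $q=\infty$. Sign steps are thus covered when each neuron's step is scaled by its gradient norm, but plain sign descent is not. The test error bound involves a covering number, which can be exponential in the dimension.

## References

[1] C. Szegedy et al. Intriguing properties of neural networks. ICLR, 2014.

[2] A. Madry, A. Makelov, L. Schmidt, D. Tsipras, A. Vladu. Towards deep learning models resistant to adversarial attacks. ICLR, 2018.

[3] F. Faghri, S. Gowal, C. Vasconcelos, D. Fleet, F. Pedregosa, N. Le Roux. Bridging the gap between adversarial robustness and optimization bias. arXiv:2102.08868.

[4] S. Gunasekar, J. Lee, D. Soudry, N. Srebro. Characterizing implicit bias in terms of optimization geometry. ICML, 2018.

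[5] G. Vardi, G. Yehudai, O. Shamir. Gradient methods provably converge to non-robust networks. arXiv:2202.04347.

[6] S. Frei, G. Vardi, P. Bartlett, N. Srebro. The double-edged sword of implicit bias: generalization vs. robustness in ReLU networks. arXiv:2303.01456.

[7] B. Li, Z. Pan, K. Lyu, J. Li. Feature averaging: an implicit bias of gradient descent leading to non-robustness in neural networks. arXiv:2410.10322.

[8] H. Min, R. Vidal. Can implicit bias imply adversarial robustness? arXiv:2405.15942.

[9] H. Min, R. Vidal. Gradient flow provably learns robust classifiers for orthonormal GMMs. ICML, 2025.

[10] K. Lyu, J. Li. Gradient descent maximizes the margin of homogeneous neural networks. ICLR, 2020.

[11] N. Tsilivis, E. Gronich, J. Kempe, G. Vardi. Flavors of margin: implicit bias of steepest descent in homogeneous neural networks. arXiv:2410.22069.

[12] G. Vardi, O. Shamir, N. Srebro. On margin maximization in linear and ReLU networks. arXiv:2110.02732.

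[13] S. Rosset, J. Zhu, T. Hastie. Margin maximizing loss functions. NeurIPS, 2003.

[14] C. Wei, J. Lee, Q. Liu, T. Ma. Regularization matters: generalization and optimization of neural nets v.s. their induced kernel. NeurIPS, 2019.

[15] E. Gronich, G. Vardi. The implicit bias of Adam and Muon on smooth homogeneous neural networks. arXiv:2602.16340.

[16] L. Chizat, F. Bach. Implicit bias of gradient descent for wide two-layer neural networks trained with the logistic loss. COLT, 2020.

[17] U. von Luxburg, O. Bousquet. Distance-based classification with Lipschitz functions. JMLR, 2004.

[18] Y.-Y. Yang, C. Rashtchian, H. Zhang, R. Salakhutdinov, K. Chaudhuri. A closer look at accuracy vs. robustness. NeurIPS, 2020.

[19] C. Anil, J. Lucas, R. Grosse. Sorting out Lipschitz function approximation. ICML, 2019.

[20] A. Goujon. Universality of certifiably 1-Lipschitz ReLU networks. arXiv:2611.37762.

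[21] D. Murari, T. Furuya, C.-B. Schönlieb. Universal approximation by 1-Lipschitz networks: the vector-valued case. arXiv:2612.03560.

[22] A. Radhakrishnan, M. Belkin, C. Uhler. Wide and deep neural networks achieve consistency for classification. PNAS, 2023.

[23] P. Rousseeuw, G. Bassett. The remedian: a robust averaging method for large data sets. JASA, 1990.

[24] K. Baker, A. Pixley. Polynomial interpolation and the Chinese remainder theorem for algebraic systems. Math. Z., 1975.

[25] L. Valiant. Short monotone formulae for the majority function. J. Algorithms, 1984.

[26] E. Mossel, R. O'Donnell. On the noise sensitivity of monotone functions. Random Structures & Algorithms, 2003.

[27] L. Pitt. Positively correlated normal variables are associated. Ann. Probab., 1982.

[28] L. Ambrosio, N. Gigli, G. Savaré. *Gradient Flows in Metric Spaces and in the Space of Probability Measures.* Birkhäuser, 2005.

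## A Proofs

### A.1 Proof of Lemma 3.2

Each $Z_\nu^i$ has standard deviation in $[s,\sqrt2s]$. Let $\rho$ be the cosine of the angle between $\tilde x_i$ and $\tilde x_j$, for $i\ne j$. We have $\langle\tilde x_i,\tilde x_j\rangle\ge0$ and
$$\|\tilde x_i\|_2^2\|\tilde x_j\|_2^2-\langle\tilde x_i,\tilde x_j\rangle^2\ \ge\ \|x_i-x_j\|_2^2 .$$
Hence
$$\rho\ge0,\qquad1-\rho^2\ge\Delta^2/4,\qquad1-\rho\ge\Delta^2/8 .\tag{5}$$

**(E1).** Let $p_k=\frac12-e_k$ be the probability that a node of height $k$ has $i$-value above $\omega$. Then $e_0\ge c\,1.45^{-h}$, and
$$p_{k+1}=3p_k^2-2p_k^3,\qquad e_{k+1}=\tfrac32e_k-2e_k^3 .$$
While $e_k\le0.1$, we have $e_{k+1}\ge1.48e_k$. This phase lasts at most $0.95h+C$ levels. Afterwards $p_k\le0.4$ and $p_{k+1}\le0.88p_k$. By symmetry and a union bound, (E1) fails with probability at most $Cn3^De^{-ch}$.

**(E3).** Fix a leaf $\nu$ in a block $B$, and $i\ne j$. The function
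$$z\mapsto\Pr[\nu\in T_i^+(B)\mid Z_\nu^i=z]$$
is nondecreasing, because raising a leaf can only raise its ancestors and does not change their siblings. By symmetry its mean is $(2/3)^h$. Since $\Pr[Z_\nu^i\ge s]>1/7$, it is at most $7(2/3)^h$ for $z\le s$. As $10\omega\le s$, we obtain
$$\Pr\big[\nu\in T_i^+(B),\ |Z_\nu^i|\le10\omega\big]\le C(2/3)^h\,\omega/s .$$
Given all initial $i$-values, $Z_\nu^j$ is Gaussian with standard deviation at least $s\Delta/2$, by (5). It lies in $[-10\omega,10\omega]$ with conditional probability at most $C\omega/(s\Delta)$. Thus (E3) fails with probability at most
$$Cn^2\,3^{D+h}(2/3)^h\,1.45^{-2h}/\Delta\ \le\ Cn^2\,3^D\,0.96^h/\Delta .$$

**(E2).** We first show that the values of a block at three distinct inputs are nearly independent. For this step we omit the label signs, which only reverse orderings. By (5), the leaf outputs then form a Gaussian vector with nonnegative covariances. Pitt's theorem [27] states that bounded nondecreasing functions of such a vector have nonnegative covariance.

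Fix two inputs and a threshold for each. Let $r_k\ge0$ be the correlation between the two indicators that a node of height $k$ exceeds its threshold. The Hermite expansion gives $r_0\le\rho$. The indicator at a parent is the majority of the indicators at its children.

For three independent bits of mean $p$, put $\tau=p(1-p)$. Their majority has variance $\tau^2(3+4\tau)$. The degree-one part of its orthogonal expansion has variance $12\tau^3$, which is at most $3/4$ of the total. Expand both majorities in products of standardized bits. Matching terms of degree $l$ have correlation $r_k^l$, and all other pairs of terms are uncorrelated. Cauchy–Schwarz therefore gives
$$r_{k+1}\le\tfrac34r_k+\tfrac14r_k^2,\qquad\frac{r_{k+1}}{1-r_{k+1}}\le\frac{3+r_k}{4+r_k}\cdot\frac{r_k}{1-r_k}\le\frac45\cdot\frac{r_k}{1-r_k}.$$
So threshold indicators of a block at two distinct inputs have covariance at most
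$$\kappa=8(4/5)^h/\Delta^2 .$$

Now take threshold indicators $I_1,I_2,I_3$ at three distinct inputs. Both $I_2I_3$ and $I_2+I_3-I_2I_3$ are nondecreasing, so
$$0\le\operatorname{Cov}(I_1,I_2I_3)\le\operatorname{Cov}(I_1,I_2)+\operatorname{Cov}(I_1,I_3).$$
Hence $|\mathbb E[I_1I_2I_3]-\mathbb EI_1\,\mathbb EI_2\,\mathbb EI_3|\le3\kappa$.

Quantize each of the three values into $Q$ intervals of equal probability. By inclusion–exclusion, the quantized triple is within total variation distance $24Q^3\kappa$ of an independent triple. Different blocks are independent, so the error over all blocks is at most $24\cdot3^DQ^3\kappa$. Except with probability $3\cdot9^D/Q$, no two blocks share an interval at any of the three inputs. The quantized values then determine the orderings of the blocks, and so determine which blocks are used and watched.

Finally, suppose that the three orderings were independent. Each point uses exactly $2^D$ blocks and watches exactly
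$$2^D+\sum_{l=1}^D2^{l-1}2^{D-l}=(1+D/2)\,2^D$$
blocks. By symmetry of the tree, the expected number of blocks watched by the first point and used by the other two would be $(1+D/2)(8/9)^D$. Therefore (E2) fails with probability at most
$$n^3\Big[(1+D/2)(8/9)^D+3\cdot9^D/Q+24\cdot3^DQ^3\kappa\Big].$$
Choose $D=\lceil C\log(n/\eta)\rceil$, then $Q=\lceil30n^39^D/\eta\rceil$, and then $h\ge C'\log(n/(\Delta\eta))$ for a large enough absolute constant $C'$. Each of the three events now fails with probability at most $\eta/3$. ∎

### A.2 Proof of Lemma 3.3

We work up to the first exit time from $\Omega$. The non-strict estimates below extend to that time by continuity. We will see that they imply the strict inequalities (4) there, so no exit occurs.

**Gradients.** Call a leaf $\nu$ of a block $B$ *critical for $i$* if the current $i$-value is constant along the path from $B$ to $\nu$. This is a closed condition on $\theta$. Locally, $\mu_i$ is a continuous selection among the critical leaves of the blocks that attain it. Thus, on $\Omega$, every $G\in-\partial\mathcal L$ has the form
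$$G_\nu=\sum_ic_{i\nu}v_i,\qquad c_{i\nu}\ge0,\qquad\sum_\nu c_{i\nu}=|\zeta'(\mu_i)| .\tag{6}$$
Here $c_{i\nu}>0$ only if $i$ uses the block of $\nu$, the leaf is critical for $i$, and $V_\nu^i=\mu_i$. In that case we say that $i$ *pushes* $\nu$.

Two absolutely continuous functions have equal derivatives almost everywhere on the set where they agree. So the chain rule holds, and $\dot{\mathcal L}=-\langle G,\dot\theta\rangle=-\mathcal N^\circ(G)^2$.

Let $F=\zeta^{-1}(\mathcal L)$ and $F_+=\max\{F,0\}$. Then $F$ is nondecreasing and $F\le\min_i\mu_i$. Both losses satisfy
$$\tfrac12e^{-\max\{z,0\}}\le|\zeta'(z)|\le e^{-z},\qquad\sum_i|\zeta'(\mu_i)|\ge|\zeta'(F)| .\tag{7}$$
For the logistic loss, the last inequality follows from $|\zeta'|=1-e^{-\zeta}$ and subadditivity.

By (E2), at most two points push any leaf. The definition of $\gamma$ therefore gives
$$N^\circ(G_\nu)\ge\gamma\sum_ic_{i\nu}.\tag{8}$$
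Put $g=\gamma m^{-1/q}$. Summing (8) and applying Hölder's inequality, we get
$$\mathcal N^\circ(G)\ge g\,|\zeta'(F)|,\qquad\dot F=\frac{\mathcal N^\circ(G)^2}{|\zeta'(F)|}\ge g\,\mathcal N^\circ(G).\tag{9}$$

**Step 1: a leaf pushed by one point.** Suppose that, up to time $t$, no point other than $i$ has pushed $\nu$. We claim that, for every $j$,
$$Z_\nu^i\le V_\nu^i\le\max\{Z_\nu^i,F_+\}+\omega,\qquad|V_\nu^j-Z_\nu^j|\le V_\nu^i-Z_\nu^i .\tag{10}$$
The equality case of Hölder's inequality in (2) gives
$$\langle G_\nu,\dot\theta_\nu\rangle=N^\circ(G_\nu)N(\dot\theta_\nu),\qquad N(\dot\theta_\nu)\le\mathcal N^\circ(G)\Big(\frac{N^\circ(G_\nu)}{\mathcal N^\circ(G)}\Big)^{1/q}.$$
Indeed, for $q>1$ the second relation is an equality with exponent $1/(q-1)$. For $q=1$, only leaves at which the ratio equals one can move.

Write $u=V_\nu^i$. All $v_j$ have dual norm $A$, so $\dot u=A\,N(\dot\theta_\nu)\ge|\dot V_\nu^j|$. This proves all of (10) except the upper bound on $u$.

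For that bound, note that $N^\circ(G_\nu)\le Ae^{-u}$. With $K=(Am/\gamma)^2$, inequalities (7) and (9) give
$$e^{u/q}\,\dot u\le2K\,e^{F_+/q}\,\dot F .$$
Integration yields $e^{u/q}\le e^{Z_\nu^i/q}+2K(1+|F(0)|)\,e^{F_+/q}$, and hence
$$u\le\max\{Z_\nu^i,F_+\}+q\log\big(3K(1+|F(0)|)\big).$$
By (E1), $|F(0)|\le n(\omega+1)$. Also $\omega\ge(30/29)^H$. The condition $H\ge C\log(nqA/\gamma)$ therefore makes the last term at most $\omega$, which proves (10).

**Step 2: a block used by one point.** We need the following observation.

> **(O)** Start from the initial $i$-values in a block $B$, raise some leaves of $T_i^+(B)$, and leave the other leaves unchanged. Then $V_B^i=\min_{\nu\in T_i^+(B)}V_\nu^i$, and every critical leaf lies in $T_i^+(B)$.

To see this, consider a node on a path from $B$ to $T_i^+(B)$. Its initially smallest child is unchanged, and its other two children have not decreased. So that child is still strictly the smallest.

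Let $B$ be used only by $i$. While all its critical leaves lie in $T_i^+(B)$, only those leaves move, and their $i$-values rise. By (O), the property still holds at the end of any such time interval. Since it is an open condition, it never fails. Applying (10), in particular to the leaf that initially attains $V_B^i$, we get
$$V_B^i(0)\le V_B^i\le\max\{\omega,F\}+\omega .\tag{11}$$

**Step 3: a block used by two points.** Let $B$ be used by $i$ and $j$, and consider the initial time interval on which $F\le\omega$. Put
$$P_i=\{\nu\in T_i^+(B)\mid Z_\nu^i\le2\omega\},$$
and define $P_j$ likewise. By (E1), each leaf of $P_i$ has $Z_\nu^i\ge-\omega$. By (E3), it then has $|Z_\nu^j|>10\omega$. The same holds with $i$ and $j$ exchanged, so $P_i$ and $P_j$ are disjoint.

We claim that the critical leaves for $i$ stay in $P_i$ and those for $j$ stay in $P_j$. This is an open condition and holds initially. Suppose that it holds before time $t$.

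By (10), the $i$-value of each leaf in $P_j$ has changed by at most $3\omega$. It therefore remains on the same side of the interval $[-7\omega,7\omega]$. Form auxiliary $i$-values by resetting the leaves of $P_j$ to their initial values. Medians commute with clipping to an interval, so the true and auxiliary values agree at every node after clipping to $[-7\omega,7\omega]$.

By (O) and (10), the auxiliary value of $B$ lies in $[V_B^i(0),2\omega]$. Hence it equals the true value, and the two configurations have the same critical leaves. By (O), these leaves lie in $T_i^+(B)$. Their initial values are at most $2\omega$, so they lie in $P_i$. The same argument applies to $j$, which proves the claim.

In particular, $V_B^i\ge V_B^i(0)$ while $F\le\omega$. Once $F>\omega$, we have $V_B^i\ge\mu_i\ge F>V_B^i(0)$. Together with (11), this shows that at all times every block used by $i$ satisfies
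$$V_B^i\ge\max\{V_B^i(0),F\}.\tag{12}$$

**Step 4: rivals stay behind.** Let $c$ be a rival of $i$, with parent $a$. By (3) and (12), inequality (4) follows if every $\nu\in T_i^-(c)$ satisfies
$$V_\nu^i<\max\{V_a^i(0),F\}.\tag{13}$$
Initially $Z_\nu^i\le V_c^i(0)<V_a^i(0)$, and $|V_a^i(0)|\le\omega$ by (E1). So (13) holds if $\nu$ has not moved.

Suppose that $\nu$ has moved. Its block $B$ is watched by $i$ but not used by $i$. By (E2), it is used by exactly one point $j$. By Step 2, $\nu\in T_j^+(B)$, and so $Z_\nu^j\ge-\omega$. Since $Z_\nu^i\le\omega$, property (E3) leaves two cases.

*Case $Z_\nu^i<-10\omega$.* By (10), the $i$-value of $\nu$ has risen by at most $F_++2\omega$. Thus
$$V_\nu^i<F_+-8\omega<\max\{-\omega,F\},$$
which gives (13).

*Case $Z_\nu^j>10\omega$.* When $\nu$ was pushed, we had $V_B^j=V_\nu^j>10\omega$. By (11), $F>9\omega$ from then on. By (10),
$$V_\nu^i\le\omega+\max\{F-10\omega,0\}+\omega<F .$$

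This proves (13) in all cases. ∎

### A.3 Proof of Lemma 3.4

Relations (6)–(9) hold at almost all times. By (9), $\dot F\ge g^2|\zeta'(F)|$, so $F\to\infty$ and $\mathcal L\to0$.

Parametrize the flow by its length $\sigma$ in the norm $\mathcal N$. Put
$$\hat G=G/|\zeta'(F)|,\qquad\hat c_{i\nu}=c_{i\nu}/|\zeta'(F)|,\qquad r=\mathcal N(\theta).$$
The coefficients $\hat c_{i\nu}$ sum to a number in $[1,n]$, and
$$\frac{dF}{d\sigma}=\mathcal N^\circ(\hat G)\in[g,nA],\qquad\Big|\frac{dr}{d\sigma}\Big|\le1,\qquad F\le Ar .$$
Hence $F$, $r$ and $\sigma$ all tend to infinity, with bounded ratios.

Once $F>0$, we have $\langle\hat G,\theta\rangle=\sum_{i,\nu}\hat c_{i\nu}\mu_i\ge F$. Define the alignment defect
$$E=\mathcal N^\circ(\hat G)-\langle\hat G,\theta\rangle/r\ \ge0 .$$
Then
$$\frac d{d\sigma}\log\frac Fr\ \ge\ \frac{\mathcal N^\circ(\hat G)}F-\frac1r\ \ge\ \frac EF .$$
Since $F/r\le A$, it follows that $\int^\infty E\,d\sigma/\sigma<\infty$.

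Let $\bar\theta$ be a limit of the bounded curve $\theta/F$ along a sequence $\sigma_k\to\infty$. Because the integral converges, there are $\sigma_k'=(1+o(1))\sigma_k$ at which (6)–(9) hold and $E\to0$. The derivative of $\theta/F$ is $O(1/\sigma)$, so $\theta/F\to\bar\theta$ along $\sigma_k'$ as well. Pass to a subsequence on which $\hat c_{i\nu}\to\bar c_{i\nu}$, and let $\bar G_\nu=\sum_i\bar c_{i\nu}v_i$. Then $\bar G\ne0$ and
$$\langle\bar G,\bar\theta\rangle=\mathcal N^\circ(\bar G)\,\mathcal N(\bar\theta).\tag{14}$$
By (7), $\hat c_{i\nu}\le2e^{F-\mu_i}$. So if $\bar c_{i\nu}>0$, then $\mu_i-F$ stays bounded along the subsequence, and $\langle\bar\theta_\nu,v_i\rangle=1$.

Take a leaf with $\bar\theta_\nu\ne0$. Since $q<\infty$, equality in (14) forces $\bar G_\nu\ne0$ and
$$N^\circ(\bar G_\nu)\,N(\bar\theta_\nu)=\langle\bar G_\nu,\bar\theta_\nu\rangle=\sum_i\bar c_{i\nu}\le N^\circ(\bar G_\nu)/\gamma ,$$
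where the last step is (8). Thus $N(\bar\theta_\nu)\le1/\gamma$ for every leaf and every limit point. This means that
$$\limsup_{t\to\infty}\ \max_\nu N(\theta_\nu)/F\le1/\gamma .$$
Since $F\le\min_iy_if_\theta(x_i)$, the lemma follows. ∎

### A.4 Existence of the Flow

We use the standard energy argument [28]. Mollify $\mathcal L$ to obtain smooth nonnegative functions $\mathcal L_k$. For a smooth loss, (2) is a differential inclusion with closed graph and nonempty compact convex values. It has a solution $\theta_k$, and
$$\mathcal L_k(\theta_k(T))+\frac12\int_0^T\Big(\mathcal N(\dot\theta_k)^2+\mathcal N^\circ(\nabla\mathcal L_k(\theta_k))^2\Big)dt=\mathcal L_k(\theta(0)).$$
This identity makes the solutions global, and it gives a subsequence that converges locally uniformly to a locally absolutely continuous curve $\theta$.

Let $G(t)$ be an element of $-\partial\mathcal L(\theta(t))$ of least dual norm. Limit points of $\nabla\mathcal L_k(\theta_k(t))$ lie in $\partial\mathcal L(\theta(t))$. Lower semicontinuity and Fatou's lemma therefore give
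$$\frac12\int_0^T\Big(\mathcal N(\dot\theta)^2+\mathcal N^\circ(G)^2\Big)dt\ \le\ \mathcal L(\theta(0))-\mathcal L(\theta(T))=\int_0^T\langle G,\dot\theta\rangle\,dt .$$
The last equality is the chain rule, which holds as in Appendix A.2 because each $f_\theta(x_i)$ is a continuous selection of linear functions. Pointwise, the right integrand is at most the left one. They must therefore agree almost everywhere, and this is (2). ∎
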